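# Local Optimizers of Gaussianized Design Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

A Gaussianized design assigns treatments by transforming a Gaussian vector whose correlation matrix is tuned by locally optimizing a covariate balance measure. We ask what the local optimizers are. For two equally likely arms and the nuclear-norm measure, almost every covariate matrix admits exactly one. It is the global optimizer, and it randomizes only between the best allocation and its complement. Computing a local optimizer is therefore NP-hard, even with one covariate. For two arms and any measure that depends on the $d\times d$ balance matrix, including the operator norm, every strict local optimizer has rank at most $d(d+1)$, whatever the number of units. This follows from a Barvinok–Pataki theorem for hyperplane rounding, which we prove through a sharp inertia bound for harmonic quartics. Finally, we determine all covariance maps whose nuclear-norm local optimizers are generically global. They are the linear maps and an explicit class in which the arcsine is extremal. No Gaussianization with three or more arms is among them.

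## 1 Introduction

Covariate balance and randomization pull an experimental design in opposite directions. Guo, Liang and Toulis (2025) search for a compromise among the designs $D_i=g(T_i)$, where $T\sim\mathcal N(0,\Sigma)$ and $\Sigma$ ranges over the elliptope
$$\mathcal E=\{\Sigma\in\mathbb R^{n\times n}:\Sigma\succeq0,\ \Sigma_{ii}=1\}.$$
Given covariates $X\in\mathbb R^{n\times d}$, they minimize
$$l_{\mathrm{norm}}(\Sigma)=\|X^\top f(\Sigma)X\|_{\mathrm{norm}},\qquad \mathrm{norm}\in\{\mathrm{nuc},\mathrm{op}\},$$
where $f$ acts entrywise. By Mehler's formula, every $f$ in their framework has the form
$$f(\rho)=\sum_{m\ge1}c_m\rho^m,\qquad c_m\ge0,\quad 0<f(1)<\infty .$$
We call such an $f$ a *covariance map*. For two equally likely arms, the assignment is $Z=\operatorname{sign}(T)$, and $\operatorname{Cov}(Z)=f(\Sigma)$ with
$$f(\rho)=\tfrac2\pi\arcsin\rho. \tag{1}$$

The problem is not convex, so they run gradient descent and regard it as refining an input design toward a nearby local optimizer. This raises two questions. (i) How much randomization does a local optimizer retain? (ii) For which designs is a local optimizer automatically global?

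In Section 3, we show that for (1) and the nuclear norm there is generically no nearby local optimizer to move to. The only one is the global optimizer, which is deterministic up to the labels of the arms. In Section 4, we treat the operator norm and all other functions of the balance matrix $X^\top f(\Sigma)X$. A strict local optimizer then uses at most $d(d+1)$ independent Gaussian variables to assign all $n$ units. In Section 5, we answer question (ii) for the nuclear norm and every covariance map.

We write $\mathbb S^r$ for the symmetric $r\times r$ matrices, and put
$$F_W(\Sigma)=\langle W,f(\Sigma)\rangle,\qquad W\in\mathbb S^n .$$
Since $f(\Sigma)\succeq0$, we have $l_{\mathrm{nuc}}=F_{XX^\top}$. The diagonal of $W$ only shifts $F_W$ by a constant, and every $W$ agrees off the diagonal with $XX^\top$ for some $X\in\mathbb R^{n\times n}$. A *cut matrix* is $zz^\top$ with $z\in\{\pm1\}^n$. Neighborhoods and interiors are relative to $\mathcal E$.

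### 1.1 An Example: Two Arms versus Three Arms

With two arms and $n=3$, the image $f(\mathcal E)$ is the tetrahedron spanned by the four cut matrices. Minimizing $l_{\mathrm{nuc}}$ is then a linear program in disguise, so local minimizers are global and generically vertices. This explanation fails at $n=4$. The average of the three balanced cut matrices has off-diagonal entries $-1/3$, which would require the infeasible value $\Sigma_{ij}=-1/2$ for every pair. Thus $f(\mathcal E)$ is not convex. Theorem 1 says that the conclusion survives for every $n$.

With three equally likely arms, the map is $f(\rho)=\mathbb P(D_1=D_2)-1/3$, where $\rho=\Sigma_{12}$. Writing $q$ for the $2/3$ quantile of the standard normal law, Proposition 1 of Guo et al. gives
$$f'(\rho)=\frac{2e^{-q^2/(1+\rho)}-e^{-q^2/(1-\rho)}}{\pi\sqrt{1-\rho^2}},$$
which is negative near $-1$. For $n=2$ and $X=(1,-1)^\top$, the objective is $2f(1)-2f(\rho)$. It has a strict local minimum of value $4/3$ at $\rho=-1$, while its global minimum is $0$.

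## 2 Related Work

Global optimizers of average-case balance criteria are known to be deterministic (Kasy, 2016; Kallus, 2018). This is one motivation for designs that control the worst-case variance $\|\operatorname{Cov}(Z)\|_{\mathrm{op}}$ (Harshaw et al., 2024). Those results leave open whether local optimization avoids the degeneracy.

For the map (1), $F_W$ is the expected value of hyperplane rounding. Goemans and Williamson (1995) observed that its global optimum is attained at a cut. Salloum et al. (2025) optimize it numerically at fixed rank. The closest results to ours concern rank two, where $F_W$ is piecewise linear in the angles. There, Erementchouk, Shukla and Mazumder (2023) show that all roundings of a critical point have the same value and that suboptimal cuts are not local optima; see also Steinerberger (2021). We use their path between two cuts. In higher rank, we replace piecewise linearity by a maximum principle. It is a differential counterpart of the classical unbiasedness of the arcsine of a sample correlation (Harley, 1956; Daniels and Kendall, 1958). The set $f(\mathcal E)$ is also known to be star-shaped (Ageron, 2021), and Hansen (2026) determines its volume asymptotically.

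For linear $f$, the problem is a semidefinite program. With $k$ additional linear constraints, it has a solution whose rank satisfies $r(r+1)/2\le n+k$ (Barvinok, 1995; Pataki, 1998). Its low-rank factorization is generically free of spurious local minima above rank about $\sqrt{2n}$, but not in general below it (Boumal et al., 2020; Waldspurger and Waters, 2020). For the arcsine, our counterparts of both thresholds do not depend on $n$.

Three ideas in the proofs come from elsewhere. The determinant iteration in Lemma 2 is in the spirit of operator scaling (Gurvits, 2004). Summing a second variation over a symmetric family of vector fields goes back to Simons (1968). Connectedness of all half-space sections is the two-piece property of Banchoff (1971).

## 3 Binary Designs under the Nuclear Norm

In this section and the next, $f$ is the map (1). Then $l_{\mathrm{nuc}}(\Sigma)=\mathbb E\|X^\top Z\|^2$.

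### 3.1 Local Optimizers Are Deterministic

Call $X$ *tie-free* if $\|X^\top z\|=\|X^\top z'\|$ only when $z'=\pm z$, for $z,z'\in\{\pm1\}^n$. For all $n$ and $d$, this excludes only a null set of matrices.

**Theorem 1.** *Fix $p\ge2$, and minimize $l_{\mathrm{nuc}}$ over $\{\Sigma\in\mathcal E:\operatorname{rank}\Sigma\le p\}$. The choice $p=n$ gives the full problem.*

1. *For every $X$, the imbalance $\|X^\top Z\|$ is almost surely constant at any local minimizer.*
2. *If $X$ is tie-free, the only local minimizer is $z^*z^{*\top}$, where $z^*$ minimizes $\|X^\top z\|$ over $\{\pm1\}^n$.*

At this design, any estimator takes at most two values. The worst-case variance is $n$, against $1$ for independent assignment. The theorem also has a computational consequence.

**Corollary 1.** *Computing a local minimizer of $l_{\mathrm{nuc}}$ is NP-hard, even for $d=1$.*

*Proof.* Given an instance $a_1,\dots,a_n$ of Partition, let $X_i=2^{n+2}a_i+2^{i-1}$. The numbers $X^\top z$ are distinct modulo $2^{n+2}$, so $X$ is tie-free. The instance is solvable exactly when $|X^\top z^*|<2^n$. ∎

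### 3.2 Hermite Tensors and Proof of Theorem 1

Write $\Sigma=VV^\top$, where $V\in\mathbb R^{n\times r}$ has rank $r$ and unit rows $v_i$. For $B\in\mathbb S^r$ with $I+B\succ0$, let $\Sigma_B$ be the correlation matrix of $V(I+B)V^\top$. It has rank $r$, and its design is $\operatorname{sign}(V\zeta)$ with $\zeta\sim\mathcal N(0,I+B)$. Hence
$$u(B):=F_W(\Sigma_B)=\mathbb E\,\Gamma(\zeta),\qquad \Gamma(\zeta)=\operatorname{sign}(V\zeta)^\top W\operatorname{sign}(V\zeta).$$
Let $\phi$ be the standard normal density on $\mathbb R^r$. A symmetric tensor is *traceless* if contracting two of its indices gives zero.

**Lemma 1.** *The function $u$ is smooth, and*
$$D^mu(0)[B_1,\dots,B_m]=\langle M_m,B_1\otimes\dots\otimes B_m\rangle,\qquad M_m=2^{-m}\int\Gamma\,\nabla^{2m}\phi .$$
*The tensor $M_m$ is symmetric in all $2m$ indices. If $M_j=0$ for $1\le j<m$, then $M_m$ is traceless.*

*Proof.* Differentiating a Gaussian density in its covariance, in direction $B$, amounts to applying $\frac12\sum_{a,b}B_{ab}\partial_a\partial_b$. Since $\Gamma$ is bounded, this gives the formula. Scaling $I+B$ does not change $\Sigma_B$, so $Du(B)[I+B]=0$. Differentiating this identity $m-1$ times at $B=0$ gives
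$$D^mu(0)[I,B_2,\dots,B_m]=-(m-1)\,D^{m-1}u(0)[B_2,\dots,B_m].\qquad∎$$

*Proof of Theorem 1.* Let $\Sigma$ be a local minimizer and take $W=XX^\top$. Suppose some $M_m$ is nonzero, and take the first one. It is traceless, so $P(w)=M_m(w,\dots,w)$ is a nonzero harmonic form of positive degree. Such a form has mean zero on the sphere, so $P(w)<0$ for some $w$. Then
$$u(tww^\top)=u(0)+t^mP(w)/m!+O(t^{m+1})<u(0)$$
for small $t>0$, a contradiction.

Thus $\Gamma$ is orthogonal to all Hermite polynomials of positive even degree. Being even, it is also orthogonal to those of odd degree. It is therefore constant almost everywhere, which proves part 1.

If $r\ge2$, then $|\Sigma_{ij}|<1$ for some pair, and $Z_iZ_j$ takes both signs with positive probability. By part 1, this produces a tie. So for tie-free $X$, we have $\Sigma=zz^\top$.

Given another sign vector $z'$, put $v_i(t)=z_ie_1$ if $z_i=z_i'$, and $v_i(t)=z_i(e_1\cos t+e_2\sin t)$ otherwise. For $t\in[0,\pi]$, the Gram matrix $\Sigma(t)$ has rank at most two and satisfies
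$$f(\Sigma(t))=(1-\lambda)f(zz^\top)+\lambda f(z'z'^\top),\qquad \lambda=\frac{f(1)-f(\cos t)}{2f(1)}. \tag{2}$$
This identity holds for every odd covariance map. With $z'=z^*$, the objective decreases strictly along the path unless $z=\pm z^*$. Finally, $z^*z^{*\top}$ is a global minimizer because $l_{\mathrm{nuc}}=\mathbb E\|X^\top Z\|^2$. ∎

## 4 Binary Designs under General Balance Measures

### 4.1 A Rank Bound Independent of the Sample Size

The operator norm can reward randomization. For $X=I_d$, its unique minimizer is $\Sigma=I_d$. The next result limits how much randomization it can require.

**Theorem 2.** *Let $\mathcal A:\mathbb S^n\to\mathbb R^k$ be linear, with $k\ge1$.*

1. *For every $y$, each connected component of $\{\Sigma\in\mathcal E:\mathcal Af(\Sigma)=y\}$ contains a matrix of rank at most $2k$.*
2. *For any function $\Psi$, every strict local minimizer of $\Psi(\mathcal Af(\Sigma))$ on $\mathcal E$ has rank at most $2k$.*
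3. *If $\Psi$ is continuous, then for almost every $W$, every local minimizer of $\Psi(\mathcal Af(\Sigma))+F_W(\Sigma)$ on $\mathcal E$ has rank at most $2k$.*

Part 1 does not follow from Carathéodory's theorem, since a mixture of a few cuts need not be a Gaussianized design. Part 3 says that an arbitrarily small random tie-breaking term extends part 2 to all local minimizers.

**Corollary 2.** *Every balance matrix $X^\top f(\Sigma)X$ is attained by a design of rank at most $d(d+1)$. Every strict local minimizer of $l_{\mathrm{op}}$ satisfies*
$$\operatorname{rank}\Sigma\le d(d+1),\qquad \|\operatorname{Cov}(Z)\|_{\mathrm{op}}\ge\frac{2n}{\pi\,d(d+1)} .$$

*Proof.* Take $\mathcal AC=X^\top CX$ and $k=d(d+1)/2$. For the last bound, the Schur product theorem gives $f(\Sigma)\succeq\frac2\pi\Sigma$, and $\|\Sigma\|_{\mathrm{op}}\ge n/\operatorname{rank}\Sigma$. ∎

**Remark 1.** No such bound holds for $K\ge3$ equally weighted arms. In that case $c_2>0$. For $X=(1,\dots,1)^\top$, we have $l_{\mathrm{nuc}}(\Sigma)\ge c_2n^2/\operatorname{rank}\Sigma$ and $l_{\mathrm{nuc}}(I)=f(1)n$. Every global minimizer thus has rank at least $c_2n/f(1)$.

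### 4.2 An Inertia Bound and Proof Sketch of Theorem 2

The maximum principle provides one descent direction. To preserve $k$ constraints, we need more than $k$ of them. At a critical point, Lemma 1 identifies the Hessian of $u$ with a traceless symmetric tensor of order four. The following lemma counts its descent directions.

**Lemma 2.** *Let $M$ be a traceless symmetric tensor of order four on $\mathbb R^r$, and define $Q(B)=\sum M_{abcd}B_{ab}B_{cd}$ on $\mathbb S^r$. Then either $M(w,w,\cdot,\cdot)=0$ for some $w\ne0$, or $Q$ has at least $r/2$ negative eigenvalues.*

For even $r$, the quartic $\sum_{j\le r/2}\operatorname{Re}(x_{2j-1}+\mathrm ix_{2j})^4$ shows that $r/2$ is sharp.

*Proof.* Assume the first alternative fails, and let $s$ be the number of negative eigenvalues. Call a representation
$$Q(B)=\sum_j\epsilon_j\langle G_j,B\rangle^2,\qquad \epsilon_j=\pm1,\quad G_j\in\mathbb S^r,$$
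a *splitting*. It gives $M_{abcd}=\sum_j\epsilon_j(G_j)_{ab}(G_j)_{cd}$. Contracting $b$ with $c$ yields $\sum_j\epsilon_jG_j^2=0$, so
$$R:=\sum_{j:\,\epsilon_j=-1}G_j^2=\frac12\sum_jG_j^2 .$$
For unit vectors $w$ and $x$,
$$|M(w,w,x,x)|=|M(w,x,w,x)|\le\sum_j(w^\top G_jx)^2\le2w^\top Rw .$$
By compactness, there is $c>0$ such that $R\succeq cI$ for every splitting.

Fix a splitting. For $A\in\mathbb S^r$, put $L=R^{-1}A$ and $JA=(L+L^\top)/2$. The form
$$(A,A'):=\langle A,JA'\rangle=\operatorname{tr}(AR^{-1}A')$$
is an inner product on $\mathbb S^r$, so $J$ is invertible. By the full symmetry of $M$,
$$Q(JA)=\sum M_{dabc}L_{ab}L_{cd}=\sum_j\epsilon_j\operatorname{tr}(G_jLG_jL).$$
Therefore
$$|Q(JA)|\le\sum_j\|G_jL\|_F^2=2\operatorname{tr}(L^\top RL)=2(A,A).$$

Diagonalize $A\mapsto Q(JA)$ in this inner product, with orthonormal eigenvectors $A_j$ and eigenvalues $\lambda_j\in[-2,2]$. Exactly $s$ of the $\lambda_j$ are negative, and $Q(B)=\sum_j\lambda_j\langle A_j,B\rangle^2$. This is a new splitting, whose matrix $R'=\sum_{\lambda_j<0}|\lambda_j|A_j^2$ satisfies $\operatorname{tr}(R^{-1}R')\le2s$. The AM–GM inequality gives
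$$\det R'\le(2s/r)^r\det R .$$
If $2s<r$, iterating drives the determinant to zero, contradicting $R\succeq cI$. ∎

To prove Theorem 2, we penalize the $k$ constraints and add a small strictly concave term. If the rank exceeds $2k$, Lemma 2 supplies a descent direction that the penalty does not see. The complete argument is in Section A.1.

## 5 General Covariance Maps

We now determine when the nuclear-norm objective is free of spurious local minima. Wherever $f'\ne0$, define
$$\chi=\frac{f''}{f'},\qquad \psi(\rho)=(1-\rho^2)\big[(1-\rho^2)\chi(\rho)-\rho\big].$$

**Definition 1.** A covariance map is *self-rounding* if it is odd, $f'(0)>0$, and every Taylor coefficient of $\psi$ at zero of order at least two is nonpositive.

**Theorem 3.** *Let $f$ be a covariance map.*

1. *Suppose $f$ is linear or self-rounding. Then for every $X$, all sublevel sets of $l_{\mathrm{nuc}}$ on $\mathcal E$ are connected. For every $n$ and almost every $X\in\mathbb R^{n\times n}$, there is exactly one local minimizer. In the self-rounding case, it is a cut matrix.*
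2. *Otherwise, for some $n$ there is a nonempty open set of $X\in\mathbb R^{n\times n}$ for which $l_{\mathrm{nuc}}$ has a non-global local minimizer and a disconnected sublevel set. If $f$ is neither odd nor even, one can take $n\le3$.*

So a nonlinear map avoids spurious local minima only by making its generic optimizer deterministic. The proof is in Sections A.2 and A.3.

**Remark 2 (The self-rounding class).** If $f'(\rho)\propto(1-\rho^2)^{-\alpha}$, then $\psi=(2\alpha-1)(\rho-\rho^3)$. These maps are self-rounding for $1/2\le\alpha<1$, and $\alpha=1/2$ is the arcsine.

For any self-rounding map, $\psi$ is analytic on $(-1,1)$. A power series with nonnegative coefficients is singular at its positive radius of convergence (Pringsheim's theorem), so on all of $(-1,1)$,
$$\psi(\rho)=\beta\rho-\sum_{m\ge3}a_m\rho^m,\qquad a_m\ge0,\qquad \sum_{m\ge3}a_m\le\beta . \tag{3}$$
The last inequality follows by letting $\rho\uparrow1$ in $\psi(\rho)\ge-\rho(1-\rho^2)$. Hence $\psi\ge0$ on $[0,1)$, which integrates to
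$$f'(\rho)\ge f'(0)(1-\rho^2)^{-1/2}.$$
The arcsine is the extremal member of the class, and every member has $f'(1)=\infty$.

**Corollary 3.** *Part 2 of Theorem 3 applies to:*

- *$K\ge3$ equally likely arms, with any nonzero weights $w$;*
- *two arms with unequal probabilities;*
- *every nonlinear map with $f'(1)<\infty$, such as those of continuous designs with polynomial weight and response functions.*

*Proof.* For $K$ arms, $f=\sum_kw_k^2f_k$ with $f_k(1)=(K-1)/K^2$ and $f_k(-1)\ge-1/K^2$. So $f$ is not odd when $K\ge3$. For two arms with probability $p<1/2$, we have $f(1)=p(1-p)$ and $f(-1)=-p^2$, so again $f$ is not odd. The last case follows from Remark 2. ∎

## 6 Conclusion

For balanced binary experiments and the nuclear norm, a local optimizer generically retains only a coin flip. Any further randomization in a computed design is due to stopping short of one. Our results concern minimizers and do not contradict the gains that Guo et al. report after finitely many iterations. They show that early stopping, or an explicit robustness constraint, is an essential part of that method.

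Two questions about the operator norm remain open. The best rank bound in Corollary 2 lies between $d$ and $d(d+1)$. Also, without tie-breaking, we show only that a non-strict local minimizer is connected to a low-rank design with the same balance matrix, and not that it has low rank itself.

## A Main Proofs

Lemmas 3–5 are proved in Section B. We first record a standard genericity fact.

**Lemma 3.** *Let $f$ be injective and let $h$ be continuous on $\mathcal E$. For almost every $W$, every local minimizer of $h+F_W$ is strict.*

### A.1 Proof of Theorem 2

Fix $W$ and $y$, and let $\mathcal F=\{\Sigma\in\mathcal E:\mathcal Af(\Sigma)=y\}$. For $\epsilon>0$, define
$$\Psi_\epsilon(C)=\langle W,C\rangle-\epsilon\|C\|_F^2+\epsilon^{-1}\|\mathcal AC-y\|^2 .$$

**Step 1. Every local minimizer of $\Psi_\epsilon(f(\Sigma))$ has rank at most $2k$.**

Let $\Sigma=VV^\top$ be one, of rank $r$. Let $\dot C(B)$ be the derivative of $B\mapsto f(\Sigma_B)$ at zero. Apply Lemma 1 with the weight matrix $\nabla\Psi_\epsilon(f(\Sigma))$. The first-order condition gives $M_1=0$, so $M=M_2$ is traceless. With $Q$ as in Lemma 2, the second-order condition gives
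$$Q(B)\ge2\epsilon\|\dot C(B)\|_F^2\qquad\text{whenever }\mathcal A\dot C(B)=0. \tag{4}$$
Thus $Q$ has at most $k$ negative eigenvalues. In the second alternative of Lemma 2, this gives $r\le2k$.

In the first alternative, $Q(B_a)=4M(w,w,a,a)=0$ for every $B_a=wa^\top+aw^\top$. Choose $i$ maximizing $|\langle v_i,w\rangle|$. The maximum is positive because the $v_j$ span $\mathbb R^r$. For $a\perp v_i$, the derivative of $(\Sigma_B)_{ij}$ in direction $B_a$ is
$$\langle v_j,a\rangle\big(\langle v_i,w\rangle-\Sigma_{ij}\langle v_j,w\rangle\big).$$
The second factor is nonzero if $|\Sigma_{ij}|<1$. If $|\Sigma_{ij}|=1$, then $\langle v_j,a\rangle=0$ already. So $\dot C(B_a)=0$ forces $a=0$. By (4), the map $a\mapsto\mathcal A\dot C(B_a)$ is injective on $v_i^\perp$. Hence $r\le k+1\le2k$.

**Step 2. Remove the penalty.**

Let $\mathcal N\subset\mathcal E$ be a compact set that meets $\mathcal F$. Suppose all minimizers of $F_W$ on $\mathcal F\cap\mathcal N$ are interior to $\mathcal N$. We claim that one of them has rank at most $2k$.

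Let $\Sigma_\epsilon$ minimize $\Psi_\epsilon(f(\Sigma))$ on $\mathcal N$. Along a subsequence $\epsilon\to0$, these matrices converge to a minimizer of $F_W$ on $\mathcal F\cap\mathcal N$. They are therefore eventually interior, and have rank at most $2k$ by Step 1. The rank bound passes to the limit.

**Step 3. Conclude.**

A component of the compact set $\mathcal F$ has arbitrarily small neighborhoods in $\mathcal F$ that are both open and closed. For each of them, apply Step 2 with $W=0$ and with $\mathcal N$ a compact neighborhood that misses the rest of $\mathcal F$. A limit of the resulting matrices lies in the component, which proves part 1.

A strict local minimizer in part 2 is isolated in its fiber $\mathcal F$, so it is a component by itself. In part 3, Lemma 3 makes every local minimizer strict. It is then a strict local minimizer of $F_W$ on its fiber, and Step 2 applies. ∎

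### A.2 Proof of Theorem 3, Part 1

Both parts use the second variation of $F_W$. Let $v_1,\dots,v_n\in\mathbb R^r$ be unit vectors forming the rows of $V$, and let $\rho_{ij}=\langle v_i,v_j\rangle$. Embed $\mathbb R^r$ in a possibly larger space. A *perturbation* $\xi$ consists of vectors $\xi_i\perp v_i$, and moves $v_i$ to $(1-\|\xi_i\|^2)^{1/2}v_i+\xi_i$. Put
$$\dot\rho_{ij}=\langle\xi_i,v_j\rangle+\langle v_i,\xi_j\rangle,\qquad \xi_i^B=Bv_i-(v_i^\top Bv_i)v_i\quad(B\in\mathbb S^r).$$
Below, $\sum'$ runs over ordered pairs $i\ne j$ with $W_{ij}\ne0$, and $\sum_B$ runs over an orthonormal basis of $\mathbb S^r$.

**Lemma 4.** *Suppose $|\rho_{ij}|<1$ and $f'(\rho_{ij})\ne0$ for all pairs in $\sum'$. Let $S\in\mathbb S^n$ satisfy $SV=0$, with $S_{ij}=W_{ij}f'(\rho_{ij})$ on these pairs and $S_{ij}=0$ on all other off-diagonal pairs. Then a perturbation changes $F_W$ by $H(\xi)$ plus third-order terms, where*
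$$H(\xi)=\sum_{i,j}S_{ij}\langle\xi_i,\xi_j\rangle+\frac12\sum\nolimits'S_{ij}\chi(\rho_{ij})\dot\rho_{ij}^2 .$$
*For the perturbations $\xi^B$, we have $\sum_B\dot\rho_{ij}^2=2(1-\rho_{ij}^2)^2$ and*
$$\sum_BH(\xi^B)=\sum\nolimits'S_{ij}\psi(\rho_{ij}). \tag{5}$$

For linear $f$, the sublevel sets are convex, and uniqueness follows as in Step 3 below. Now let $f$ be self-rounding.

**Step 1. Local minimizers of $G_\epsilon=F_W-\epsilon\|f(\Sigma)\|_F^2$ are cut matrices.**

At a local minimizer, group the units into classes by the relation $|\Sigma_{ij}|=1$. Suppose there are at least two classes. Let class $a$ have size $n_a$ and representative $v_a$, and move its members together.

Since $f$ is odd, $G_\epsilon$ becomes, up to a constant,
$$F_{W'}-\epsilon\sum_{a\ne b}n_an_b\big(f(\rho_{ab}(\xi))-f(\rho_{ab})\big)^2$$
for some weight matrix $W'$ on the classes. Stationarity says that $\sum_{b\ne a}W'_{ab}f'(\rho_{ab})v_b$ is parallel to $v_a$. We may therefore choose the diagonal of $S$ so that $SV=0$, and apply Lemma 4. The second-order condition is
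$$H(\xi)\ge\epsilon\sum_{a\ne b}n_an_bf'(\rho_{ab})^2\dot\rho_{ab}^2 .$$

Taking $\xi_a=t_ae$ with $e\perp\mathbb R^r$ gives $S\succeq0$. Summing over the perturbations $\xi^B$ gives $\sum'S_{ab}\psi(\rho_{ab})>0$.

On the other hand, let $\Sigma'$ be the Gram matrix of the representatives. Then $\langle S,\Sigma'\rangle=0$, and its entrywise powers $\Sigma'^{\circ m}$ are positive semidefinite. By (3),
$$\sum\nolimits'S_{ab}\psi(\rho_{ab})=-\sum_{m\ge3}a_m\langle S,\Sigma'^{\circ m}\rangle-\Big(\beta-\sum_{m\ge3}a_m\Big)\operatorname{tr}S\le0 .$$
This is a contradiction.

**Step 2. Connectedness.**

Suppose $\{F_W\le c\}$ splits into two disjoint nonempty compact sets. Enclose them in disjoint compact neighborhoods $\mathcal N_1$ and $\mathcal N_2$. For some $\delta>0$, we have $F_W\ge c+\delta$ outside the two interiors.

For small $\epsilon$, a minimizer of $G_\epsilon$ on $\mathcal N_j$ has $F_W<c+\delta$. It is therefore interior, and is a cut matrix by Step 1. The path (2) joins these two cut matrices while keeping $F_W<c+\delta$. This is impossible, because the path must leave both interiors.

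**Step 3. Uniqueness.**

The map $f$ is injective, and the Wishart law has a density. By Lemma 3, for almost every $X\in\mathbb R^{n\times n}$ all local minimizers are strict. A strict local minimizer is isolated in its sublevel set, so by connectedness it is that entire set. It is thus the unique global minimizer. In the self-rounding case, it is the limit of global minimizers of $G_\epsilon$, and hence a cut matrix. ∎

### A.3 Proof of Theorem 3, Part 2

Call a compact set $\mathcal N\subset\mathcal E$ a *trap* for $F_W$ if all minimizers of $F_W$ on $\mathcal N$ are interior to $\mathcal N$, and $\min_{\mathcal N}F_W>\min_{\mathcal E}F_W$. These minimizers are local but not global. They also form a proper open and closed subset of their sublevel set. A trap persists under small changes of $W$, so it suffices to construct one.

**Lemma 5.** *Let $\mathcal K$ be the set of minimizers of $F_{W_0}$ on a compact set $\mathcal N_0$, and suppose $\mathcal K$ is interior to $\mathcal N_0$. Suppose that on $\mathcal K$, an entry $\sigma=\Sigma_{ij}$ ranges over an interval $[a,b]$ on which $f$ is strictly increasing. Suppose also that another entry satisfies $f(\Sigma_{i'j'})=q(\sigma)$ on $\mathcal K$, with $q$ continuous. If $q$ is not an affine function of $f$ on $[a,b]$, then some $F_W$ has a trap.*

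**Step 1. Maps that are neither odd nor even.**

Here $f(\rho)<f(1)$ for all $\rho<1$. If $f(a)>f(b)$ for some $a<b$, then for $n=2$ the set $\{\Sigma_{12}\le b\}$ is a trap for $-f(\Sigma_{12})$.

Otherwise $f$ is strictly increasing. Take $n=3$ and $F_{W_0}=f(\Sigma_{12})$. Then $\mathcal K=\{\Sigma_{12}=-1\}$, on which $\Sigma_{23}=-\Sigma_{13}$. Comparing Taylor coefficients shows that $f(-\sigma)$ is not an affine function of $f(\sigma)$. Lemma 5 gives a trap.

From now on, $f$ is odd or even, nonlinear, and not self-rounding. In particular, $f'$ can vanish only at zero. Steps 2–4 construct a strict local minimizer whose vectors nearly fill a sphere. Step 5 builds a trap from two copies of it.

**Step 2. A signed measure.**

We construct a finitely supported signed measure $\gamma$ on $(0,1)$ such that
$$\int\rho\,d\gamma=-1,\qquad \int\rho^\ell d\gamma\ge-\tfrac14\quad(\ell\ne1),\qquad \int\psi\,d\gamma>0 .$$

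Let $\mu_j$ represent the $j$-th divided difference at the nodes $h,2h,\dots,(j+1)h$. Its moments vanish below order $j$, equal one at order $j$, and are nonnegative above. For small $h$, the moments of $\mu_1$ of order at least two are at most $3h$.

If $c_1=0$, then $\psi(\rho)-b/\rho$ is analytic at zero for some $b>0$. Take $\gamma=-\mu_1$, for which $\int\psi\,d\gamma=b/(2h^2)+O(1)$.

If $c_1>0$, then $f$ is odd, and $\psi$ has a Taylor coefficient $\psi_m>0$ with $m\ge3$. Take $\gamma=-\mu_1+t\mu_m$ with $t>0$ and $t\psi_m>\psi_1$. Then $\int\psi\,d\gamma\to t\psi_m-\psi_1>0$ as $h\to0$. In both cases, a small $h$ works.

**Step 3. A stationary configuration.**

Let $\nu$ be the law of the inner product of two independent uniform points on the unit sphere of $\mathbb R^r$. Let $P_\ell$ be its orthogonal polynomials, normalized by $P_\ell(1)=1$. We use two classical facts (Atkinson and Han, 2012).

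- By the Funk–Hecke formula, a kernel $\kappa(\langle v,v'\rangle)$ acts on spherical harmonics of degree $\ell$ with eigenvalue $\lambda_\ell=\int\kappa P_\ell\,d\nu$.
- By Laplace's formula, $P_\ell(\rho)=\mathbb E(\rho+\mathrm iU\sqrt{1-\rho^2})^\ell$, where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{r-1}$.

The second fact gives $|P_\ell|\le1$. It also gives $P_\ell(\rho)\to\rho^\ell$ as $r\to\infty$, uniformly in $\ell$ and on compact subsets of $(-1,1)$.

Put $\omega(\rho)=\rho^2(1-\rho^2)^3$. We have $\chi=O(1/|\rho|)$ near zero and $\chi=O((1-|\rho|)^{-2})$ near $\pm1$. So $\omega\chi$ and $\omega\psi$ extend continuously to $[-1,1]$, and vanish at $0$ and $\pm1$.

For large $r$, spread each atom of $\gamma$ over a short interval to get a measure $\kappa_0\nu$ with $\kappa_0$ continuous. Approximate $\kappa_0/\omega$ uniformly by a polynomial, multiply by $\omega$, and rescale by a factor close to one. This yields a polynomial $\kappa$, divisible by $\omega$, such that
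$$\lambda_1=-1,\qquad \lambda_\ell\ge-\tfrac12\quad(\ell\ne1),\qquad \int\kappa\psi\,d\nu\ge b_1,\qquad \int|\kappa\chi|\,d\nu\le b_2 . \tag{6}$$
The constants $b_1,b_2>0$ depend on $f$ and $\gamma$, but not on $r$.

For every $\tau$, there are unit vectors $v_1,\dots,v_n\in\mathbb R^r$ whose average integrates all polynomials of degree at most $\tau$ over the sphere exactly (Seymour and Zaslavsky, 1984). As $\tau\to\infty$, their empirical measures converge weakly to the uniform law. Take $\tau\ge2\deg\kappa$ and set
$$S=I+\tfrac1n\big(\kappa(\rho_{ij})\big)_{i,j}.$$
This matrix has eigenvalue $1+\lambda_\ell$ on the evaluation vectors of harmonics of degree $\ell\le\deg\kappa$, and eigenvalue $1$ on their orthogonal complement. Hence $SV=0$, and $S\succeq\frac12I$ on the orthogonal complement of the columns of $V$.

Define $W_{ij}=S_{ij}/f'(\rho_{ij})$, with $W_{ij}=0$ when $\rho_{ij}\in\{0,\pm1\}$. Since $\kappa$ vanishes at these three points, Lemma 4 applies.

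**Step 4. The configuration is a strict local minimizer.**

Pad $V$ with zero columns to size $n\times n$, and write $\|\xi\|^2=\frac1n\sum_i\|\xi_i\|^2$. Every matrix of $\mathcal E$ near $\Sigma_0=VV^\top$ arises from a small perturbation $\xi$. Rotating the perturbed vectors to be as close as possible to $V$ makes $V^\top\xi$ symmetric. It suffices to show that $H$ is positive definite on such $\xi$.

Write $\xi=\xi^B+\eta$, with $B$ traceless and $\eta$ orthogonal to every $\xi^{B'}$. The matrix $V^\top\xi^B$ is symmetric, so $V^\top\eta$ is symmetric too. Since $\eta_i\perp v_i$, orthogonality to the $\xi^{B'}$ then gives $V^\top\eta=0$.

The columns of $\xi^B$ are sums of harmonics of degrees one and three. So $S\xi^B$ is a multiple of $\xi^B$ plus a matrix with columns in the range of $V$, and is orthogonal to $\eta$. Therefore
$$\tfrac1nH(\xi)\ge\tfrac1nH(\xi^B)+\tfrac12\|\eta\|^2-2\sqrt{E(\xi^B)E(\eta)}-E(\eta), \tag{7}$$
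where
$$E(\xi)=\frac1{2n^2}\sum_{i,j}|\kappa\chi|(\rho_{ij})\,\dot\rho_{ij}^2\le\frac2{n^2}\sum_{i,j}|\kappa\chi|(\rho_{ij})\,\langle\xi_i,v_j\rangle^2 .$$

We bound the terms of (7) for fixed $r$ and large $\tau$. Uniformly over orthonormal pairs $v,e\in\mathbb R^r$,
$$\frac1n\sum_j|\kappa\chi|(\langle v,v_j\rangle)\,\langle e,v_j\rangle^2\longrightarrow\frac1{r-1}\int|\kappa\chi|(1-\rho^2)\,d\nu .$$
By (6), we thus have $E(\xi)\le b_3\|\xi\|^2/r$ for large $\tau$, where $b_3=5b_2$.

Next, $B\mapsto H(\xi^B)/n$ converges to an orthogonally invariant quadratic form on traceless symmetric matrices. Such a form is a multiple of $\|B\|_F^2$. By (5), its trace is $\int\kappa\psi\,d\nu\ge b_1$. Since $\|\xi^B\|^2\le\|B\|_F^2/r$, for large $\tau$ we get
$$\tfrac1nH(\xi^B)\ge\frac{b_1}{2r^2}\|B\|_F^2\ge\frac{b_1}{2r}\|\xi^B\|^2 .$$
Substituting into (7) gives
$$\tfrac1nH(\xi)\ge\frac{b_1}{2r}\|\xi^B\|^2-\frac{2b_3}{r}\|\xi^B\|\,\|\eta\|+\Big(\frac12-\frac{b_3}r\Big)\|\eta\|^2 .$$
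This is positive definite if $r$ was chosen large enough. So $\Sigma_0$ is a strict local minimizer of $F_W$.

**Step 5. Glue two copies.**

Choose $r-1$ of the vectors that span a hyperplane $\Pi$, with unit normal $e$, and fix a unit vector $x\in\Pi$. For large $\tau$, the configuration contains vectors $v$ and $w$ close to $x\cos\frac\pi8+e\sin\frac\pi8$ and $x\cos\frac\pi8-e\sin\frac\pi8$, respectively.

Take two copies of the experiment that share exactly the chosen $r-1$ units. Let $F_{W_0}$ be the sum of their objectives. Let $\mathcal N_0$ consist of the correlation matrices whose two principal submatrices both lie in a small compact neighborhood of $\Sigma_0$. By Step 4, the minimizers on $\mathcal N_0$ are those for which both submatrices equal $\Sigma_0$.

These minimizers are parametrized by the inner product $t\in[-1,1]$ of the two normals to the shared hyperplane. If $v'$ is the second copy of $v$, and subscripts denote components along $\Pi$ and $e$, then
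$$\langle v,v'\rangle=\|v_\Pi\|^2+v_e^2\,t,\qquad \langle w,v'\rangle=\langle w_\Pi,v_\Pi\rangle+w_ev_e\,t .$$
Both entries stay in $(0,1]$. The first increases with $t$ and the second decreases.

Since $f$ is nonlinear, it is strictly increasing and strictly convex on $[0,1]$. The two corresponding entries of $f(\Sigma)$ are therefore strictly convex functions of $t$, one increasing and one decreasing. They cannot be affinely related, so Lemma 5 gives a trap. ∎

## B Proofs of Supporting Lemmas

### B.1 Proof of Lemma 3

Let $\mathcal N$ be a nonempty intersection of $\mathcal E$ with a closed ball of rational center and radius. The function $W\mapsto\min_{\mathcal N}(h+F_W)$ is concave, and hence differentiable almost everywhere. At a point of differentiability, its gradient equals $f(\Sigma)$ for every minimizer $\Sigma$, so the minimizer is unique. There are countably many such balls, and each local minimizer is a minimizer on one that contains it in its interior. ∎

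### B.2 Proof of Lemma 4

Up to third-order terms, the perturbation changes $\rho_{ij}$ by
$$\dot\rho_{ij}+\langle\xi_i,\xi_j\rangle-\tfrac12\rho_{ij}\big(\|\xi_i\|^2+\|\xi_j\|^2\big).$$
This expression vanishes for $i=j$, so we may sum it against $S$ over all pairs. Since $SV=0$, its first and last terms contribute zero. Taylor's formula for $f$ now gives $H$.

Write $v=v_i$, $w=v_j$ and $\rho=\rho_{ij}$. For $\xi^B$, we have
$$\dot\rho_{ij}=\big\langle B,\ vw^\top+wv^\top-\rho(vv^\top+ww^\top)\big\rangle .$$
The second matrix has squared Frobenius norm $2(1-\rho^2)^2$, which gives the formula for $\sum_B\dot\rho_{ij}^2$. Next, we use
$$\sum_BB^2=\tfrac{r+1}2I,\qquad \sum_B(v^\top Bv)(v^\top Bw)=\rho,\qquad \sum_B(v^\top Bv)(w^\top Bw)=\rho^2$$
to obtain $\sum_B\langle\xi_i^B,\xi_j^B\rangle=\frac{r-3}2\rho+\rho^3$. Because $\langle S,VV^\top\rangle=0$, we may replace this by $\rho^3-\rho$ when summing against $S$, and that expression vanishes on the diagonal. Adding $(1-\rho^2)^2\chi(\rho)$ gives $\psi(\rho)$, which proves (5). ∎

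### B.3 Proof of Lemma 5

Since $q$ is not affine in $f$, we can choose a sign and a number $\lambda$ such that $h=\pm(q-\lambda f)$ satisfies $h(a)=h(b)<h(s)$ for some $s\in(a,b)$. The minima of $h$ on $[a,s]$ and on $[s,b]$ are both below $h(s)$. If they are equal, add a small positive multiple of $f-f(s)$ to $h$. This lowers the first minimum and raises the second, so we may assume they differ.

Choose $W_1$ such that $F_{W_1}=h(\sigma)$ on $\mathcal K$, up to a constant. Let
$$\mathcal N_\pm=\mathcal N_0\cap\{\pm(\Sigma_{ij}-s)\ge0\}.$$
As $\epsilon\downarrow0$, the minimizers of $F_{W_0+\epsilon W_1}$ on $\mathcal N_\pm$ approach the minimizers of $F_{W_1}$ on $\mathcal K\cap\mathcal N_\pm$. The latter are interior to $\mathcal N_\pm$. The difference of the two minimum values, divided by $\epsilon$, tends to the nonzero difference of the two minima of $h$. For small $\epsilon$, the set with the larger minimum is a trap. ∎
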